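\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\title{The oracle complexity of multi-distribution learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
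A multi-distribution learner must come within $\eps$ of the best worst-case loss over $k$ distributions. The standard algorithms average $O(\eps^{-2}\log k)$ hypotheses, each obtained by empirical risk minimization (ERM), and no shorter average can compete with the best mixture. We show that $O(\eps^{-1}\log k)$ ERM calls suffice if the hypotheses are combined nonlinearly. For a class of VC dimension $d$, the algorithm uses $\wt O(d/\eps^2)+\mathrm{poly}(k/\eps)$ samples. The number of calls is optimal up to a constant factor when $k\ge\eps^{-2}$, even for algorithms that run exact ERM on arbitrary datasets. As a consequence, the losses of any mixture of classifiers on $k$ distributions can be reproduced within $\eps$ by a function of $O(\eps^{-1}\log k)$ of its members.
\end{abstract}

\section{Introduction}

In multi-distribution learning \cite{BHPQ17,HJZ22}, a learner samples from $k$ distributions $\D_1,\ldots,\D_k$ over labeled examples and returns one randomized classifier. Its largest classification error is compared with one of the benchmarks
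\[
\OPT=\inf_{h\in\mH}\max_{i\in[k]}\ell_{\D_i}(h)\qquad\text{and}\qquad
\OPT_\Delta=\inf_{f\in\Delta(\mH)}\max_{i\in[k]}\ell_{\D_i}(f)\le\OPT,
\]
where $\mH$ is a class of VC dimension $d$ and $\Delta(\mH)$ is the set of its finite mixtures. Peng \cite{Peng24} and Zhang, Zhan, Chen, Du and Lee \cite{ZZCDL24} showed that about $(d+k)/\eps^2$ samples suffice for excess error $\eps$.

Both algorithms use multiplicative weight updates (MWU). The length of an MWU loop is quadratic in its \emph{width}, the range of the loss vectors that it sees. Peng shortens the loop by calling the learner recursively to reduce the width. This saves samples, but it does not save hypotheses. A level that improves the error from $\alpha$ to $\eps$ makes $(\alpha/\eps)^2\log k$ recursive calls, and the product over the levels is still at least $\eps^{-2}$. The algorithms of \cite{AHZ23,ZZCDL24,HMQ25} likewise make $\Omega(\eps^{-2}\log k)$ ERM calls. We ask whether this cost is inherent.
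\begin{center}
\emph{Can width reduction lower the total number of hypotheses that must be trained?}
\end{center}

If the output is a weighted average and the benchmark is $\OPT_\Delta$, the answer is no. When $k$ is a large enough polynomial in $1/\eps$, there are $0/1$ loss matrices for which every $\eps$-optimal mixture has support $\Omega(\eps^{-2}\log k)$ \cite{KY15}. A learner, however, may look at all the predictions $h_1(x),\ldots,h_T(x)$ before it chooses a label for $x$. We show that this freedom is worth exactly a factor $1/\eps$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k\ge2$ and $\eps,\delta\in(0,1/2)$. There is an algorithm that accesses $\mH$ only through
\[
T=O\Big(\frac{\log k}{\eps}\Big)
\]
ERM calls, draws $\wt O(d/\eps^2+k^2/\eps^3+k/\eps^4)$ samples, and with probability at least $1-\delta$ returns a randomized classifier $f$ with $\max_i\ell_{\D_i}(f)\le\OPT_\Delta+\eps$. The output has the form $f(x)=\varphi(h_1(x),\ldots,h_T(x))$, where the $h_t$ are the answers to the calls and $\varphi$ can be evaluated with $\mathrm{poly}(k/\eps)$ real operations.
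\end{theorem}

The matching lower bound holds even for the easier benchmark $\OPT$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge4$ and $\eps\le1/16$. There is $T=\Omega(\min\{k,1/\eps\}\log(2+\eps k))$ with the following property. Consider any learner that makes at most $T$ ERM calls, on datasets of its choice, and whose sample size is bounded independently of the domain. On some instance with $|\mH|\le(2T)^{O(1)}$, its output has $\max_i\ell_{\D_i}(f)>\OPT+\eps$ with probability at least $0.9$.
\end{theorem}

Thus the oracle complexity is $\Theta(\eps^{-1}\log k)$ for $k\ge\eps^{-2}$, for either benchmark. The upper bound also gives a structural statement. Random sampling sparsifies a mixture to $O(\eps^{-2}\log k)$ terms \cite{LY94}, and nonlinear aggregation does quadratically better in $\eps$.

\begin{corollary}[Nonlinear sparsification]\label{cor:sparse}
For every finite mixture $f^*$ of classifiers and all $\D_1,\ldots,\D_k$, there is a randomized classifier $f=\varphi(h_1,\ldots,h_T)$, with $T=O(\eps^{-1}\log k)$ and each $h_t$ in the support of $f^*$, such that $|\ell_{\D_i}(f)-\ell_{\D_i}(f^*)|\le\eps$ for all $i$. The bound on $T$ is optimal up to a constant when $\eps\le1/16$ and $k\ge\eps^{-2}$.
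\end{corollary}

Theorem \ref{thm:upper} has two limitations. Its sample size is optimal up to logarithms in the term involving $d$, but not in the terms involving $k$. Also, fitting $\varphi$ involves a search over halfspaces in $\R^{2k}$, which we do by enumeration in time $\exp(\wt O(k))$. This search makes no use of $\mH$, and its cost does not depend on $d$.

\subsection{Technical overview: Width reduction by conditioning}

\paragraph{A wide hypothesis is informative} The hypotheses trained so far divide the domain into cells. Suppose that the current predictor $f$ cannot be improved by any function of these cells. The oracle now returns a new hypothesis $h$. Let $\bar h$ be its conditional mean on each cell under the average of the $\D_i$. We call $\bar h$ the \emph{shadow} of $h$. The shadow is a function of the old cells, so it does not help. All the benefit of $h$ lies in the residual $g=h-\bar h$, and we move $f$ in the direction $g$.

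Let $a_i$ be the correlation of $g$ with the label under $\D_i$. If $|a_i|$ is large, then observing $h$ helps to tell $\D_i$ from the average distribution with random labels. The relative entropy between these two distributions is at most $\ln(2k)$. Pinsker's inequality and the chain rule therefore bound the sum of $a_i^2$ over \emph{all} calls by $O(\log k)$, for every $i$. Over $T$ calls, the residuals have typical width $B\approx\sqrt{\log(k)/T}$. MWU needs $T\approx B^2\eps^{-2}\log k$ rounds, and solving for $T$ gives $\eps^{-1}\log k$. Three obstacles separate this calculation from a proof.

\paragraph{Keeping the prediction in range} The update $f+\eta g$ is not a convex combination, so it must be clipped. Clipping can cost more than the step gains. We add a small penalty that rises exponentially near the ends of the prediction range. A step pays for the curvature of this penalty mainly where $f$ is confident and $h$ or $\bar h$ disagrees with it. Disagreement of $h$ increases the first-order gain by enough to cover its cost. If $\bar h$ disagrees much more than $h$ does under $\D_i$, this is again information about $\D_i$.

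\paragraph{Avoiding exponentially many cells} The $2^T$ conditional means cannot be learned from polynomially many samples. We keep instead one explicit function $w_i$ per distribution, which records the information gathered about $\D_i$. The shadow only has to match $2k$ moments of $h$ defined by these functions, and a mixture of halfspaces in $\R^{2k}$ can do so.

\paragraph{Reusing samples} Fresh data for each ERM call would cost $d/\eps^3$ samples. Following \cite{ZZCDL24}, we reuse data and bound $\sum_i\max_tp_t(i)$, where $p_t$ is the weight vector at call $t$. For our algorithm this follows from a bound on $\KL(p_{t'}\|p_t)$ and dyadic chaining.

\subsection{Related work}

The closest precedent is the boosting algorithm of Alon, Gonen, Hazan and Moran \cite{AGHM21}. With an unrestricted aggregation rule, it fits $n$ examples using $O(\gamma^{-1}\log n)$ weak hypotheses of edge $\gamma$, where majority vote uses $O(\gamma^{-2}\log n)$. They also prove an $\Omega(1/\gamma)$ lower bound. Their algorithm separates all pairs of examples with opposite labels, which is impossible for overlapping or noisy distributions. On an empirical sample of such distributions, an unrestricted rule can fit the noise.

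For multi-distribution learning, previous work studies the number of samples \cite{BHPQ17,HJZ22,AHZ23,Peng24,ZZCDL24}, the number of sampling rounds \cite{HMQ25}, and derandomization \cite{LMZ24}. We know of no earlier bound on ERM calls that improves on $\eps^{-2}$ while remaining polylogarithmic in $k$.

Several of our tools have a history. Controlling width with a second potential appears in \cite{CKMST11}, and conditioning with an entropy budget is central to correlation rounding \cite{BRS11}. The functions $w_i$ are updated like the synthetic distribution of \cite{HR10} and the simulators of \cite{TTV09}. Our weights carry a second-order correction in the manner of \cite{CMS07,HK10}. The idea of improving a coarse learner one scale at a time is taken from \cite{Peng24}.

\section{Preliminary}

Labels are $\pm1$. We identify a randomized classifier with its mean prediction $f:\X\to[-1,1]$. Write $\E_i$ for expectation under $\D_i$, and put
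\[
c_i(f)=\E_i[yf(x)]=1-2\ell_{\D_i}(f),\qquad c(f)=\min_ic_i(f),\qquad v=\sup_{f\in\Delta(\mH)}c(f).
\]
Our goal is $c(f)\ge v-2\eps$. For a probability vector $p$ on $[k]$, a subscript $p$ denotes the $p$-average over $i$. For example, $c_p=\sum_ip(i)c_i$, and $\sup_{h\in\mH}c_p(h)\ge v$ for every $p$. Let $\bar\D=\frac1k\sum_i\D_i$, and let $\clip$ be the projection onto $[-1,1]$. The notation $\wt O$ hides powers of $\log(kd/\eps\delta)$. We make the usual measurability assumptions.

\begin{definition}[ERM oracle]
An ERM call submits a finite, possibly weighted, list of labeled points. It returns a member of $\mH$ with the least error on the list, with ties broken by the oracle. The learner may evaluate returned hypotheses anywhere. It knows $\X$ and $d$, and has no other access to $\mH$.
\end{definition}

We use the following standard consequence of symmetrization, the Sauer--Shelah lemma and Talagrand's inequality (see \cite{BLM13}).

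\begin{lemma}[Uniform convergence]\label{lem:vc}
Let $\mathcal F$ be a class of $\pm1$-valued functions of VC dimension at most $D\ge1$. Let $(x_j,y_j)_{j\le n}$ be independent, and let $\psi$ be a fixed function with $|\psi|\le2$ and $\frac1n\sum_j\E\psi(x_j,y_j)^2\le V$. With probability at least $1-\delta$, for all $g\in\mathcal F$ the average $\frac1n\sum_j\psi(x_j,y_j)g(x_j)$ is within $O(\sqrt{V\xi}+\xi)$ of its mean, where $\xi=(D\log(2n)+\log(1/\delta))/n$.
\end{lemma}

We also use $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, and $e^t\le1+t+t^2$ for $|t|\le1$.

\section{The conditioning framework}\label{sec:framework}

This section gives a procedure \textsc{Improve} (Algorithm \ref{alg:improve}) that works at a single scale $\alpha\le1/140$. It uses a subroutine $\textsc{Oracle}(p)$ that returns $h\in\mH$ with
\begin{equation}\label{eq:oracle}
c_p(h)\ge v-\alpha.
\end{equation}
Section \ref{sec:final} implements this subroutine with one ERM call. The parameters are
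\[
L=\ln(2k)>1,\qquad\lambda=L/\alpha,\qquad\kappa=1/32,\qquad\gamma=1/64.
\]

\medskip\noindent\textbf{Penalize confident predictions\ \ } Let $\rho$ be the even convex function with $\rho(0)=0$ and
\[
\rho'(u)=\frac{\sinh(u/\alpha)}{\sinh(1/\alpha)}\quad(|u|\le1),\qquad\rho'(u)=\sign(u)\quad(|u|>1).
\]
Put $U(u,y)=yu-\rho(u)$ and $U_i(f)=\E_iU(f(x),y)$. For the current predictor $f$, define
\[
m(x)=\rho'(f(x))\in[-1,1],\qquad e_i(g)=\E_i[(y-m(x))g(x)].
\]
Thus $e_i(g)$ is the derivative of $U_i$ at $f$ in the direction $g$.

\medskip\noindent\textbf{Weight the distributions\ \ } The procedure keeps a score $\sigma_i$ that tracks $U_i(f)$. The potential and the weights are
\[
\Psi=-\frac1\lambda\ln\sum_ie^{-\lambda\sigma_i},\qquad p(i)=e^{\lambda(\Psi-\sigma_i)}.
\]
The entropy of $p$ equals $\lambda(\langle p,\sigma\rangle-\Psi)$ and is at most $L$. Hence
\begin{equation}\label{eq:softmin}
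\Psi\le\min_i\sigma_i\le\langle p,\sigma\rangle\le\Psi+\alpha.
\end{equation}

\medskip\noindent\textbf{Try the known directions first\ \ } The procedure also keeps functions $w_i:\X\times\{\pm1\}\to(0,1]$. They define a feature map $\Phi:\X\to[-2,2]^{2k}$ by
\[
\Phi_i(x)=\sum_{y=\pm1}w_i(x,y)(y-m(x)),\qquad\Phi_{k+i}(x)=\sum_{y=\pm1}w_i(x,y)m(x).
\]
Let $\mS=\{\pm\sign\langle\theta,\Phi(\cdot)\rangle:\theta\in\R^{2k}\}$, with $\sign(0)=1$. The \emph{dictionary} $\mG$ consists of $\mS$, the functions $\pm f$, and the functions $\pm(f_{j+1}-f_j)/(2\eta_j)$ for all earlier steps $j$ of this run. Here $f_j$ is the predictor before step $j$ and $\eta_j$ is the step size. All these functions take values in $[-1,1]$. If some direction in $\mG$ is useful, we take a \emph{free step}, which needs no oracle call.

\medskip\noindent\textbf{Subtract the shadow\ \ } Otherwise we call the oracle and obtain $h$. The subroutine $\textsc{Shadow}(h)$ returns $\bar h\in\conv(\mS)$ with
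\begin{equation}\label{eq:shadow}
\big\|\E_{\bar\D}[\Phi(x)(h(x)-\bar h(x))]\big\|_\infty\le\alpha/k.
\end{equation}
Lemma \ref{lem:shadow} shows how to find it. An \emph{oracle step} moves along $h-\bar h$, with a step size $\kappa/\alpha$ times that of a free step. Then \textsc{Record} (Algorithm \ref{alg:record}) measures the information $r_i$ that the step revealed about $\D_i$, and stores it in $w_i$.

\begin{algorithm}[!htbp]
\caption{$\textsc{Improve}(f,\alpha)$}\label{alg:improve}
\begin{algorithmic}[1]
\State For each $i$, let $\sigma_i$ estimate $U_i(f)$ within $\alpha$, and let $w_i\equiv1/(2k)$. Set $\Psi_0\gets\Psi$
\While{$\Psi<\Psi_0+10\alpha$}
\State Form $p,m,\Phi,\mG$. Estimate $e_p(g)$ within $\alpha$, simultaneously for all $g\in\mG$
\If{some $g\in\mG$ has estimate at least $20\alpha$}
\State Keep this $g$, and set $\eta\gets\alpha/\lambda$ and $r\gets0$ \Comment{free step}
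\Else
\State $h\gets\textsc{Oracle}(p)$. Estimate $c_p(h)-c_p(f)$ within $\alpha$
\State \textbf{if} the estimate is less than $56\alpha$ \textbf{then return} $f$ \label{line:early}
\State $g\gets h-\textsc{Shadow}(h)$,\quad $\eta\gets\kappa/\lambda$,\quad $r\gets\textsc{Record}(h,g)$ \Comment{oracle step}
\EndIf
\State $f'\gets\clip(f+\eta g)$. For each $i$, let $\Delta_i$ estimate $U_i(f')-U_i(f)$ within $\alpha\eta$
\State $\sigma_i\gets\sigma_i+\Delta_i+\eta r_i/8$ for each $i$,\quad $f\gets f'$
\EndWhile
\State \Return $f$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{$\textsc{Record}(h,g)$}\label{alg:record}
\begin{algorithmic}[1]
\State $A(x)\gets|m(x)|-m(x)h(x)$ \Comment{$0\le A\le2$}
\For{$i=1,\ldots,k$}
\State Let $\hat a_i\in[-4,4]$ and $\hat b_i$ estimate $a_i=e_i(g)$ and $b_i=\E_i[mg-A]$ within $\alpha$
\State $\chi_i\gets\mathbf 1\{\hat b_i>0\}$,\quad $r_i\gets\hat a_i^2+\chi_i\hat b_i$
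\State $G_i(x,y)\gets\gamma\,\big(\hat a_i(y-m(x))+\chi_im(x)\big)\,g(x)$
\State $w_i\gets\min\{1,\,w_i(1+G_i)\}$
\EndFor
\State \Return $r$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Call a run, or an initial part of one, \emph{accurate} if its estimates have the stated precision and its subroutine calls satisfy \eqref{eq:oracle} and \eqref{eq:shadow}. The main statement of this section is deterministic.

\begin{lemma}[Conditioning framework]\label{lem:main}
An accurate run of $\textsc{Improve}(f_0,\alpha)$ calls the oracle at most $36L/\alpha+1$ times and returns $f$ with
\[
c(f)\ge\min\{c(f_0)+\alpha,\ v-70\alpha\}.
\]
\end{lemma}

In the lemmas below we assume that the run has been accurate so far. We begin with the penalty.

\begin{lemma}[Properties of the penalty]\label{lem:rho}
Let $|u|\le1$, $m=\rho'(u)$, $y=\pm1$ and $|s|\le\alpha$. Then $0\le\rho(u)\le\alpha$, $|m|\le mu+\alpha$, and
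\[
U(\clip(u+s),y)-U(u,y)\ge(y-m)s-\frac2\alpha(|m|+\alpha)s^2.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\rho(1)=\alpha\tanh(1/(2\alpha))$. Since $|m|\le e^{-(1-|u|)/\alpha}$, we have $|m|-mu=|m|(1-|u|)\le\alpha$.

The function $U(\cdot,y)$ is nonincreasing on $[1,\infty)$ and nondecreasing on $(-\infty,-1]$, so clipping does not decrease it. For almost every $t$ with $|t-u|\le\alpha$,
\[
\rho''(t)\le\frac{\cosh(t/\alpha)}{\alpha\sinh(1/\alpha)}\le\frac{e\,(|\sinh(u/\alpha)|+1)}{\alpha\sinh(1/\alpha)}\le\frac e\alpha(|m|+\alpha).
\]
As $\rho'$ is Lipschitz, Taylor's formula gives the last claim.
\end{proof}

In an oracle step write $A_i=\E_iA$. The function $\bar A=|m|-m\bar h$ is nonnegative and $mg=\bar A-A$. Hence $|mg|\le A+\bar A=3A+(mg-A)$. Since $|g|\le2$,
\begin{equation}\label{eq:curvature}
\E_i[m^2g^2]\le\E_i[|m|g^2]\le6A_i+2b_i.
\end{equation}

We next show that both kinds of step raise the potential at the same rate per unit of step size.

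\begin{lemma}[Progress of a step]\label{lem:progress}
A step of size $\eta$ increases $\Psi$ by at least $10\alpha\eta$.
\end{lemma}
\begin{proof}
Let $s_i$ be $\lambda$ times the change of $\sigma_i$. The change of $\Psi$ is $-\lambda^{-1}\ln\sum_ip(i)e^{-s_i}$, so it suffices to prove $\sum_ip(i)e^{-s_i}\le e^{-10\alpha\lambda\eta}$. In both kinds of step $|\eta g|\le\alpha$, so Lemma \ref{lem:rho} applies.

In a free step, $\lambda\eta=\alpha$, $\eta\le\alpha^2$ and $|g|\le1$. Therefore $s_i\ge\alpha(e_i(g)-5\alpha)$. Using $|e_i(g)|\le2$ and $e_p(g)\ge19\alpha$,
\[
\sum_ip(i)e^{-s_i}\le e^{5\alpha^2}\big(1-\alpha e_p(g)+4\alpha^2\big)\le e^{-10\alpha^2}.
\]

In an oracle step, $\lambda\eta=\kappa$. The dictionary is symmetric and its test has failed, so $|e_p|\le21\alpha$ on $\conv(\mG)$. This applies to $f$ and to $\bar h$. By Lemma \ref{lem:rho},
\[
\E_p|m|\le\E_p[mf]+\alpha=c_p(f)-e_p(f)+\alpha\le c_p(f)+22\alpha.
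\]
We also have $c_p(h)-c_p(f)\ge55\alpha$, because the run passed Line \ref{line:early}. Consequently
\begin{equation}\label{eq:gain}
a_p=c_p(h)-\E_p|m|+A_p-e_p(\bar h)\ge A_p+12\alpha.
\end{equation}
Lemma \ref{lem:rho}, the bound $\lambda\eta^2/\alpha\le\kappa^2$ and \eqref{eq:curvature} give
\begin{align*}
s_i&\ge\kappa a_i-2\kappa^2(6A_i+2b_i+4\alpha)-\kappa\alpha+4\kappa^2r_i\\
&\ge\kappa a_i+\kappa^2a_i^2-12\kappa^2A_i-2\kappa\alpha.
\end{align*}
The second line uses $4r_i\ge(a_i^2-2\alpha^2)+4(b_i-\alpha)$ and $14\kappa\le1$. Since $|\kappa a_i|\le1/8$ and $0\le A_i\le2$, it follows that
\[
e^{-s_i}\le e^{2\kappa\alpha}(1-\kappa a_i)(1+13\kappa^2A_i)\le e^{2\kappa\alpha}(1-\kappa a_i+\kappa A_i).
\]
By \eqref{eq:gain}, the $p$-average of the right side is at most $e^{-10\kappa\alpha}$.
\end{proof}

Let $S$ be the sum of the step sizes so far. By Lemma \ref{lem:progress}, $S<1$ whenever the loop is entered. Each step has size at most $\alpha$, so $S\le1.1$ throughout. In particular,
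\begin{equation}\label{eq:counts}
\text{a run has at most $36L/\alpha$ oracle steps and at most $2L/\alpha^2$ steps in all.}
\end{equation}

Part of the progress came from the terms $\eta r_i/8$, which we added to the scores ourselves. The next lemma shows that their total is small. This is the width reduction.

\begin{lemma}[Guarantee of \textsc{Record}]\label{lem:record}
For a function $F(x,y)$, let $Q(F)=k\,\E_{\bar\D}[F(x,1)+F(x,-1)]$. After $t$ oracle steps, for every $i$, the values $r_i$ sum to at most $128L+20\alpha t$, and $Q(w_i)\le8L$.
\end{lemma}
\begin{proof}
Fix $i$ and let $\Lambda(w)=Q(w)-\E_i\ln w$. For $F\ge0$ we have $Q(F)\ge\E_iF$, and so $\Lambda(w)\ge\E_i[w-\ln w]\ge1$. Initially $\Lambda(w_i)=1+L$. Truncation at $1$ does not increase $\Lambda$, because
\[
Q((w-1)_+)\ge\E_i(w-1)_+\ge\E_i(\ln w)_+.
\]
Since $|G_i|\le18\gamma<1/2$, an update decreases $\Lambda(w_i)$ by at least
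\[
\E_iG_i-\E_iG_i^2-Q(w_iG_i).
\]
We bound the three terms. The definition of $\Phi$ and \eqref{eq:shadow} give
\[
Q(w_iG_i)=\gamma k\,\E_{\bar\D}[(\hat a_i\Phi_i+\chi_i\Phi_{k+i})g]\le5\gamma\alpha.
\]
By the definition of $G_i$ and by \eqref{eq:curvature},
\[
\E_iG_i=\gamma\big(\hat a_ia_i+\chi_i(b_i+A_i)\big),\qquad
\E_iG_i^2\le2\gamma^2\big(16\hat a_i^2+\chi_i(6A_i+2b_i)\big).
\]
Now $\hat a_ia_i\ge\hat a_i^2-4\alpha$ and $\chi_ib_i\ge\chi_i\hat b_i-\alpha$. With $\gamma=1/64$, the decrease is at least
\[
\frac\gamma2\hat a_i^2+\gamma(1-4\gamma)\chi_ib_i+\gamma(1-12\gamma)\chi_iA_i-9\gamma\alpha\ \ge\ \frac\gamma2r_i-10\gamma\alpha.
\]
The total decrease is at most $L$, which proves the first claim. For the second, $w_i\le1$, $r_i\ge0$ and \eqref{eq:counts} give $Q(w_i)\le\Lambda(w_i)\le1+L+10\gamma\alpha t\le8L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
The number of calls follows from \eqref{eq:counts}. The estimation errors in $\sigma_i$ total at most $\alpha(1+S)\le2.1\alpha$ in absolute value. Oracle steps have size $\eta=\alpha/(32L)$. By Lemma \ref{lem:record}, the nonnegative terms $\eta r_i/8$ total at most
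\[
\frac\eta8(128L+20\alpha t)\le\frac\alpha2+2.5\alpha S\le3.25\alpha.
\]
Since $c_i(f)-\alpha\le U_i(f)\le c_i(f)$, at all times
\begin{equation}\label{eq:scores}
c_i(f)-4\alpha\le\sigma_i\le c_i(f)+6\alpha.
\end{equation}
Initially $\sigma_i\ge c_i(f_0)-2\alpha$, so $\Psi_0\ge c(f_0)-3\alpha$ by \eqref{eq:softmin}. If the loop condition fails, then
\[
c(f)\ge\Psi-6\alpha\ge\Psi_0+4\alpha\ge c(f_0)+\alpha.
\]
If the run returns at Line \ref{line:early}, then \eqref{eq:oracle}, \eqref{eq:softmin} and \eqref{eq:scores} give
\[
v\le c_p(h)+\alpha\le c_p(f)+58\alpha\le\min_i\sigma_i+63\alpha\le c(f)+69\alpha.\qedhere
\]
\end{proof}

\section{Final algorithm}\label{sec:final}

We implement the two subroutines from samples, and then apply \textsc{Improve} at decreasing scales. Below, $\delta'$ is a failure probability of the form $\delta/\mathrm{poly}(k/\eps)$.

\begin{lemma}[Guarantee of \textsc{Shadow}]\label{lem:shadow}
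If the run has been accurate so far, then $\wt O(k^2/\alpha^2)$ fresh samples suffice to find $\bar h\in\conv(\mS)$ that satisfies \eqref{eq:shadow} with probability at least $1-\delta'$.
\end{lemma}
\begin{proof}
Let $\hat\E$ denote the average over a fresh sample from $\bar\D$. The set $P=\{\hat\E[\Phi g]:g\in\conv(\mS)\}$ is a polytope. For every $\theta\in\R^{2k}$,
\[
\max_{z\in P}\langle\theta,z\rangle=\hat\E|\langle\theta,\Phi\rangle|\ge\langle\theta,\hat\E[\Phi h]\rangle.
\]
Hence $\hat\E[\Phi h]\in P$. By Carath\'eodory's theorem, some mixture $\bar h$ of $2k+1$ members of $\mS$ has $\hat\E[\Phi(h-\bar h)]=0$.

The class $\mS\cup\{h\}$ is fixed before the sample is drawn, and has VC dimension $O(k)$. For $j\in\{i,k+i\}$, Lemma \ref{lem:record} gives $\E_{\bar\D}\Phi_j^2\le4Q(w_i)/k\le32L/k$. Apply Lemma \ref{lem:vc} with $\psi=\Phi_j$ for every $j$. With $\wt O(k^2/\alpha^2)$ samples all deviations are at most $\alpha/(2k)$. This bound passes to convex combinations, and \eqref{eq:shadow} follows.
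\end{proof}

\begin{lemma}[The weights move little]\label{lem:path}
In an accurate run, $\sum_i\max_tp_t(i)=O(L\log^2(L/\alpha))$, where $t$ ranges over the oracle calls.
\end{lemma}
\begin{proof}
Number the calls $0,\ldots,T-1$, and use subscripts for the state at the time of a call. Let $t<t'$, and let $e'$ be the functional $e_p$ at call $t'$. The normalized increments between the two calls belong to the dictionary at call $t'$, so
\[
e'(f_{t'}-f_t)\ge-42\alpha(S_{t'}-S_t).
\]
By concavity of $U$, the $p_{t'}$-average of $U_i(f_{t'})-U_i(f_t)$ is at least $e'(f_{t'}-f_t)$. Accounting for estimation errors and using $r_i\ge0$, we get $\langle p_{t'},\sigma_{t'}-\sigma_t\rangle\ge-43\alpha(S_{t'}-S_t)$. Put $B_t=43LS_t+\lambda\Psi_t$. Then
\[
\|\sqrt{p_{t'}}-\sqrt{p_t}\|_2^2\le\KL(p_{t'}\|p_t)=\lambda(\Psi_{t'}-\Psi_t)-\lambda\langle p_{t'},\sigma_{t'}-\sigma_t\rangle\le B_{t'}-B_t.
\]
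The sequence $B_t$ is nondecreasing. Its total increase is at most $53L$, since $S_t<1$ and the loop condition holds at every call.

For each $j\le\log_2T$, let $z_j(i)^2$ be the sum of $(\sqrt{p_b(i)}-\sqrt{p_a(i)})^2$ over the dyadic intervals $[a,b]\subseteq[0,T-1]$ of length $2^j$. Telescoping gives $\|z_j\|_2^2\le53L$. Every interval $[0,t]$ splits into dyadic intervals of distinct lengths, so $\max_t\sqrt{p_t(i)}\le\sqrt{p_0(i)}+\sum_jz_j(i)$. The triangle inequality now yields
\[
\Big(\sum_i\max_tp_t(i)\Big)^{1/2}\le1+(1+\log_2T)\sqrt{53L}.\qedhere
\]
\end{proof}

The next lemma uses the sample reuse scheme of \cite{ZZCDL24}.

\begin{lemma}[Guarantee of \textsc{Oracle}]\label{lem:oracle}
\textsc{Oracle} can be implemented with one ERM call, so that \eqref{eq:oracle} holds throughout a run with probability at least $1-\delta'$. In an accurate run these calls use $\wt O((d+k)/\alpha^2)$ samples in total.
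\end{lemma}
\begin{proof}
Reserve one stream of independent samples from each $\D_i$ for the run, and read the streams only as needed. Given $p$, run ERM on the union of the first $n_i=\lceil np(i)\rceil$ points of the streams. Apply Lemma \ref{lem:vc} with $\psi=y$ to each of the at most $(n+1)^k$ possible vectors $(n_i)$. For a suitable $n=\wt O((d+k)/\alpha^2)$, with probability $1-\delta'$ every empirical correlation, for every such vector and every $h\in\mH$, is within $\alpha/4$ of its mean. That mean is $c_q(h)$, where $q(i)=n_i/\sum_jn_j$. Since $\|q-p\|_1\le2k/n\le\alpha/4$, we obtain \eqref{eq:oracle} for every $p$. The number of points read is at most $k+n\sum_i\max_tp_t(i)$, which Lemma \ref{lem:path} bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Start with $f\equiv0$, so that $c(f)\ge v-1$. For $j=1,\ldots,\lceil\log_2(1/\eps)\rceil$, apply \textsc{Improve} $70$ times with $\alpha=2^{-j}/70$. Suppose all runs are accurate. By Lemma \ref{lem:main}, scale $j$ turns the bound $c(f)\ge v-140\alpha$ into $c(f)\ge v-70\alpha=v-2^{-j}$. The output therefore meets the error guarantee. The number of ERM calls is $\sum_jO(2^jL)=O(L/\eps)$.

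We use fresh samples for every estimate. The dictionary consists of a class of VC dimension $O(k)$ and $O(L/\alpha^2)$ further bounded functions, so its test needs $\wt O(k/\alpha^2)$ samples from $\sum_ip(i)\D_i$. The other $O(k)$ estimates in a step need $\wt O(1/\alpha^2)$ samples each, by Hoeffding's inequality. For $\Delta_i$ this uses $|U(f'(x),y)-U(f(x),y)|\le4\eta$. By \eqref{eq:counts} and Lemmas \ref{lem:shadow} and \ref{lem:oracle}, an accurate run draws
\[
\wt O\big(d/\alpha^2+k^2/\alpha^3+k/\alpha^4\big)
\]
samples. The last scale dominates the sum.

The bounds \eqref{eq:counts} hold up to the first inaccurate operation. A union bound over $\mathrm{poly}(k/\eps)$ operations thus shows that all runs are accurate with probability $1-\delta$. We abort if the bound on steps, calls or samples is exceeded.

Finally, by induction on the steps, $f$ and the $w_i$ depend on $x$ only through the hypotheses returned so far. Each step adds $O(k^2)$ arithmetic operations, comparisons and evaluations of $\rho'$ to their joint description.
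\end{proof}

\begin{proof}[Proof of the upper bound in Corollary \ref{cor:sparse}]
Let $\mH$ be the support of $f^*$, and add a point $\bot$ on which every hypothesis equals $1$. For $i\in[k]$ and $s=\pm1$, define a distribution as follows. With probability $1/3$, draw $(x,y)\sim\D_i$ and output $(x,sy)$. Otherwise output $\bot$ with a label of mean $(1-sc_i(f^*))/2$. A predictor $f$ has correlation
\[
\tfrac13\big(sc_i(f)+f(\bot)(1-sc_i(f^*))\big)\le\tfrac13\big(1+s(c_i(f)-c_i(f^*))\big)
\]
on this distribution, and $f^*$ has correlation $1/3$. Theorem \ref{thm:upper}, applied to these $2k$ distributions with accuracy $\eps/3$, gives $f$ with $|c_i(f)-c_i(f^*)|\le2\eps$ for all $i$.
\end{proof}

\section{Lower bound}\label{sec:lower}

Set $q=\lfloor\min\{k/4,1/(16\eps)\}\rfloor$, $r=\lfloor\log_4(k/q)\rfloor$ and $T=qr$. Then $T=\Omega(\min\{k,1/\eps\}\log(2+\eps k))$. Divide $[2T]$ into $q$ blocks of size $2r$, and let $\mathcal R$ be the family of $r$-element sets that lie inside a block. We have $|\mathcal R|\le q4^r\le k$. Every set of at most $T$ indices meets some block in at most $r$ elements, so it is disjoint from some $R\in\mathcal R$. We use one distribution for each $R$, repeating one if necessary.

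\begin{proof}[Proof of optimality in Corollary \ref{cor:sparse}]
Let $f^*$ be the uniform mixture of the coordinate functions on $\{\pm1\}^{2T}$. In distribution $R$, the label is uniform, the coordinates in $R$ equal the label, and the others are independent uniform signs. Then $f^*$ has correlation $1/(2q)\ge8\eps$ on every distribution. A function of $T$ coordinates has correlation zero on one of them.
\end{proof}

For Theorem \ref{thm:lower} we need a single good hypothesis, and we must keep exact ERM from finding it. Let $\X=[N]$ with $N$ large, and let $z_1,\ldots,z_{2T}:\X\to\{\pm1\}$ be independent uniformly random functions. Let $\D_R$ be uniform on the pairs $(x,y)$ with $z_a(x)=y$ for all $a\in R$. Given $z$, draw the following $\pm1$-valued functions, with all values independent:
\begin{itemize}
\item $M$ \emph{decoys} of each type $a\in[2T]$, whose value at $x$ has mean $z_a(x)/2$;
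\item a hypothesis $h^*$, whose value at $x$ has mean $\frac1{4T}\sum_az_a(x)$.
\end{itemize}
These functions form $\mH$. An ERM call specifies a vector $u\in\R^N$ and returns a maximizer of $\langle u,h\rangle$. Ties are broken in a fixed order with $h^*$ last. The next lemma uses the head and tail decomposition of \cite{MS90}.

\begin{lemma}[A decoy can beat $h^*$]\label{lem:hide}
There is an absolute constant $C$ such that, for $N$ large enough in terms of $T$ and for all fixed $z$ and $u$, there are a type $a$ and a threshold $\tau$ with
\[
\Pr[\langle u,h^*\rangle>\tau]\le\frac1{100T}\qquad\text{and}\qquad\Pr[\langle u,h\rangle\ge\tau]\ge(2T)^{-C},
\]
where $h$ is a fresh decoy of type $a$.
\end{lemma}
\begin{proof}
Let $K=C_1\sqrt{\ln(2T)}$, $J=\lceil C_2K^2\rceil$ and $D=\lceil C_3J\rceil$, for large constants chosen in this order. The \emph{head} consists of the $D$ coordinates with the largest $|u_x|$, and the rest form the \emph{tail}. Let $W$ and $t$ be the sum and the minimum of $|u_x|$ over the head, and let $s$ be the Euclidean norm of $u$ on the tail. Let $\mu$ be the mean of the tail part of $\langle u,h^*\rangle$. It is the average of the corresponding means of the $2T$ types. Choose a type $a$ whose mean is at least $\mu$.

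Every value of $h^*$ or $h$ takes each sign with probability at least $1/4$. By Hoeffding's inequality, except with probability $e^{-D/32}+e^{-K^2/2}\le1/(100T)$, the function $h^*$ disagrees with $\sign(u)$ on at least $D/8$ head coordinates and its tail part is at most $\mu+Ks$. So the first claim holds with
\[
\tau=W-Dt/4+\mu+Ks.
\]

The head part of $\langle u,h\rangle$ equals $W$ with probability at least $4^{-D}$, independently of the tail. If $s^2\le2Jt^2$, then $(K+2)s\le Dt/4$. It is then enough for the tail part to be at least $\mu-2s$, which has probability at least $3/4$ by Chebyshev's inequality.

If $s^2>2Jt^2$, split the tail greedily into $J$ groups, each of squared norm at least $s^2/(2J)$. The centered sum $Y$ over a group of norm $\nu$ satisfies $\E Y^2\ge3\nu^2/4$ and $\E Y^4=O(\nu^4)$. Thus $\E Y_+=\E|Y|/2=\Omega(\nu)$, and the Paley--Zygmund inequality gives $\Pr[Y\ge c_0\nu]\ge c_0$ for an absolute $c_0>0$. With probability at least $c_0^J$ this holds in every group, and then the tail part is at least $\mu+c_0s\sqrt{J/2}\ge\mu+Ks$. Since $D,J=O(\log(2T))$, the second claim follows in both cases.
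\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $M=(2T)^{C'}$ for a large constant $C'$, so that
\[
T(2TM)^T\big(1-(2T)^{-C}\big)^{M-T}\le1/100.
\]
Then $|\mH|\le2TM+1$ regardless of $N$, and the learner's sample bound $n$ does not depend on $N$. Fix the learner's random coins. We may assume that it draws exactly $n$ samples and makes exactly $T$ calls, whatever answers it receives. Consider the \emph{reduced run}, in which the oracle optimizes over the decoys only.

\emph{The reduced run usually equals the real run.} Condition on $z$ and on the sample streams. Fix a sequence of fewer than $T$ decoy indices, and give those decoys to the learner as its answers. Its next query $u$ is independent of all other decoys. Take $a$ and $\tau$ from Lemma \ref{lem:hide}. The probability that no other decoy of type $a$ reaches $\tau$ is at most $(1-(2T)^{-C})^{M-T}$. By a union bound over the sequences, with probability $0.99$ some decoy reaches the threshold at every call of the reduced run. That run is independent of $h^*$ given $z$. So with probability $0.99$, $h^*$ exceeds none of its $T$ thresholds. When both events hold, the two runs coincide.

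\emph{The reduced run fails.} Let $\zeta_R(x)$ be the common value of $(z_a(x))_{a\in R}$ if these agree, and $0$ otherwise. The correlation of $f$ on $\D_R$ is
\[
c_R(f)=\frac{\sum_xf(x)\zeta_R(x)}{\sum_x|\zeta_R(x)|}.
\]
We have $\E|\zeta_R(x)|=2^{1-r}$ and $\E[h^*(x)\zeta_R(x)]=2^{1-r}/(4q)$, with $1/(4q)\ge4\eps$. Hence, with probability tending to one as $N\to\infty$, every denominator is at least $2^{-r}N$ and $c(h^*)>3\eps$.

Now fix a list of $n$ labeled points and $T$ decoy indices, and replay the learner with these samples and these decoys. Its output $f$ is a function of the listed decoys alone. Some $R\in\mathcal R$ avoids all their types, and the values $\zeta_R(x)$ are independent, symmetric and independent of $f$. Therefore
\[
\Pr\Big[\sum_xf(x)\zeta_R(x)>\eps2^{-r}N\Big]\le\exp(-\eps^24^{-r}N/2).
\]
There are at most $(2N)^n(2TM)^T$ lists. By a union bound, the output of the reduced run has $c(f)\le\eps$ with probability tending to one.

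For large $N$, the real run thus has $c(f)<c(h^*)-2\eps$ with probability at least $0.9$, and then $\max_R\ell_{\D_R}(f)>\OPT+\eps$. This holds for every choice of the coins, so averaging gives a fixed instance on which the learner fails with probability at least $0.9$.
\end{proof}

\end{document}
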